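# The Shortest Deterministic Perturbation Cycles That Match Randomized SPSA on Quadratic Costs with Capped Step-Sizes

Claude

*Autonomous unpublished manuscript*

Simultaneous perturbation stochastic approximation (SPSA) can be run with a fixed cycle of $\pm1$ vectors in place of random perturbations. In dimension $N$, the two standard cycles have lengths of order $N$ (Hadamard) and $2^N$ (lexicographic). This article asks how long a cycle must be in order to converge *as fast* as random perturbations. We study the unconstrained two-simulation recursion with exact measurements of a strictly convex quadratic cost with Hessian $A$. The gain is a constant of at most $1/\operatorname{tr}A$, capped so that no step passes the minimum along its line. Random perturbations then give a linear rate of order $\lambda_{\min}(A)/\operatorname{tr}A$. Among cycles with the usual orthogonality property, we prove that length of order $N^2$ is necessary and sufficient for attaining a small fixed fraction of this rate for all $A$ at once. Every such cycle of length $P$ attains at most a fraction $C(P/N^2)^{1/4}$ on some Hessian, whichever gain in this range is used. The matching cycle comes from a probabilistic construction that is carried out once, independently of the cost. Neither the Hadamard nor the lexicographic cycle attains a fixed fraction.

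Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: *Probabilistic Algorithms*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: SPSA, deterministic perturbations, cycle length, rate of convergence, derandomization

## 1. INTRODUCTION

The SPSA algorithm of Spall [1992] measures a cost at two points on opposite sides of the current parameter and then moves along the line through them. The direction is usually a vector of independent random signs. Bhatnagar et al. [2003] replaced these vectors by a deterministic cycle over which distinct components are orthogonal. They gave a lexicographic cycle of length $2^{N-1}$ and a Hadamard cycle of length less than $2N$. Neither dominated in their experiments, and they suggested trying constructions with more vectors than the Hadamard one.

Xiong et al. [2002] studied asymptotic normality under such cycles. Chandramouli et al. [2018] found cycles of least length in a wider class of real-valued perturbations. Prashanth et al. [2020] and Farzin et al. [2026] form a gradient estimate from a complete pass through a deterministic design. These constructions are guided by averages over the cycle, which do not depend on the order of its elements.

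Correct averages determine the behavior for very small step-sizes. Random perturbations give more. On a quadratic cost with Hessian $A$, they yield a rate of order $a\lambda_{\min}(A)$ per step for every gain $a$ up to order $1/\operatorname{tr}A$. We ask whether one deterministic cycle can do the same for every $A$, and how short it can be.

We answer this for exact measurements and gains $a\le1/\operatorname{tr}A$, with each step capped at the minimum along its line. Among cycles with orthogonal components, the required length is $\Theta(N^2)$. Theorem 3.4 shows that a cycle of length $o(N^2)$ loses an unbounded factor on some Hessian, even if the gain is tuned to that Hessian. Theorem 4.3 gives a cycle of length $O(N^2)$ that loses only an absolute constant on every Hessian.

The closest results concern coordinate descent, of which SPSA with a square Hadamard cycle is a rotated version. Rates of order $\lambda_{\min}(A)/\operatorname{tr}A$ are known for random coordinates [Leventhal and Lewis 2010] and Gaussian directions [Gower and Richtárik 2015]. Sun and Ye [2021] showed that repeating any one permutation of the coordinates can be slower by a factor of order $N^2$. They asked whether some deterministic variant avoids this, and Xiao et al. [2021] showed that two symmetrized orders do not. Oswald and Zhou [2017] improve the classical cyclic bound by choosing an order for each matrix, but their bound remains weaker than the randomized one. Peng et al. [2026] prove that deterministic methods cannot fully exploit a small trace for nonconvex costs, when the dimension exceeds the randomized query complexity.

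Our lower bound allows arbitrary orders and repetitions. Our construction reaches the randomized rate with one cycle for all matrices. It uses $\pm1$ directions, so it does not settle the question of Sun and Ye for coordinate directions.

Section 2 describes the algorithms and defines the efficiency of a cycle. Section 3 proves that short cycles are inefficient. Section 4 gives the construction and its analysis, and Section 5 concludes.

## 2. ALGORITHMS WITH CYCLIC DETERMINISTIC PERTURBATIONS

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\rho(\cdot)$ is the spectral radius. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For perturbations $\Delta_t\in\{\pm1\}^N$ and a constant $\delta>0$, the two-simulation recursion is

$$\theta_{t+1}=\theta_t-a_t\,\frac{J(\theta_t+\delta\Delta_t)-J(\theta_t-\delta\Delta_t)}{2\delta}\,\Delta_t. \tag{1}$$

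This is recursion (12) of Bhatnagar et al. [2003] without the projection. We work under two assumptions.

(A1) $J(\theta)=J^*+\frac12(\theta-\theta^*)^TA(\theta-\theta^*)$, where $A$ is symmetric with smallest eigenvalue $\lambda(A)>0$.

(A2) $a_t=\min\{a,\ 1/(\Delta_t^TA\Delta_t)\}$ for a constant *gain* $a$ with $0<a\le1/\operatorname{tr}A$.

Under (A1), the quotient in (1) equals $\langle\Delta_t,\nabla J(\theta_t)\rangle$ for every $\delta$. If the measurements carry zero-mean additive noise, the mean iterate obeys the same recursion.

The cap in (A2) stops a step at the minimum along its line, and one extra measurement $J(\theta_t)$ determines it. Without the cap, a Hessian aligned with $\Delta_t$ can make a single step with gain $1/\operatorname{tr}A$ multiply $J-J^*$ by about $N^2$. With it,

$$J(\theta_t)-J(\theta_{t+1})\ge\tfrac12a_t\langle\Delta_t,\nabla J(\theta_t)\rangle^2. \tag{2}$$

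For diagonal $A$ the cap is never active.

### 2.1 The Randomized Algorithm

Let $\Delta_t$ consist of independent symmetric signs. By the Paley–Zygmund inequality,

$$\mathbb P\big(|\langle\Delta_t,u\rangle|\ge|u|/2\big)\ge3/16\qquad\text{for every }u. \tag{3}$$

By Markov's inequality, $a_t\ge a/16$ with probability at least $15/16$. Since $|\nabla J|^2\ge2\lambda(A)(J-J^*)$, (2) gives

$$\mathbb E[J(\theta_t)-J^*]\le\big(1-a\lambda(A)/512\big)^t\,(J(\theta_0)-J^*).$$

For diagonal $A$, the mean error is exactly $(I-aA)^t(\theta_0-\theta^*)$. The benchmark rate per step is therefore $\lambda(A)/\operatorname{tr}A$.

### 2.2 Cycles and Their Efficiency

A *cycle* $\mathcal C$ is a list $\Delta_0,\ldots,\Delta_{P-1}$ that is repeated indefinitely. In matrix form, the two properties used by Bhatnagar et al. [2003] are as follows.

(P.1) $\sum_{t<P}\Delta_t\Delta_t^T=PI$.

(P.2) $\sum_{t<P}\Delta_t=0$.

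We call a cycle *$\Lambda$-balanced* if $\sum_{t<P}\Delta_t\Delta_t^T\preceq\Lambda PI$. Thus (P.1) is the case $\Lambda=1$. Under (P.1), $\operatorname{tr}A$ is the average of $\Delta_t^TA\Delta_t$, so (A2) includes every constant step-size that never passes the line minimum.

One pass through the cycle multiplies the error by

$$M=(I-a_{P-1}\Delta_{P-1}\Delta_{P-1}^TA)\cdots(I-a_0\Delta_0\Delta_0^TA).$$

The asymptotic rate per step, from the worst starting point, is $\gamma(A,a)=-P^{-1}\log\rho(M)$. We define the *efficiency* of the cycle by

$$\operatorname{eff}(\mathcal C)=\inf_{A\succ0}\ \sup_{0<a\le1/\operatorname{tr}A}\ \frac{\gamma(A,a)}{\lambda(A)/\operatorname{tr}A}.$$

The gain may depend on the Hessian, but the cycle may not. If the perturbations do not span $\mathbb R^N$, the efficiency is zero.

### 2.3 Paths and Their Action

Both bounds compare (1) with trajectories whose steps can be chosen freely. Given $A\succeq0$ and a list of perturbations, a *path* for $A$ is a sequence

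$$g_{t+1}=g_t-s_tA\Delta_t$$

with arbitrary real *controls* $s_t$. Its *action* is

$$\mathcal E=\sum_t\left(\frac{\langle\Delta_t,g_t\rangle^2}{q_t}+q_ts_t^2\right),\qquad q_t=1+\Delta_t^TA\Delta_t.$$

A path of small action stays nearly orthogonal to the current perturbation while using little control.

Put $y_t=-\sum_{r<t}s_r\Delta_r$ and $f(y)=\langle g_0,y\rangle+\frac12y^TAy$. Then $g_t=g_0+Ay_t$ and

$$f(y_{t+1})-f(y_t)=-s_t\langle\Delta_t,g_t\rangle+\tfrac12s_t^2\,\Delta_t^TA\Delta_t. \tag{4}$$

The *SPSA path* has controls $s_t=a_t\langle\Delta_t,g_t\rangle$, where $a_t=a/\max\{1,a\Delta_t^TA\Delta_t\}$. This also makes sense for singular $A$. Under (A1), the gradients along (1) form an SPSA path.

We will use the following inequality, which is the one behind the $H^\infty$ bound for the LMS filter [Hassibi et al. 1996].

LEMMA 2.1. *Let $A\succeq0$, $b>0$ and $b\,\Delta^TA\Delta\le1$. If $w'=w-(b\langle\Delta,Aw\rangle+r)\Delta$, then*

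$$w'^TAw'+b\langle\Delta,Aw\rangle^2\le w^TAw+r^2/b.$$

PROOF. Write $x=\langle\Delta,Aw\rangle$ and $u=bx+r$. Then $w'^TAw'-w^TAw\le-2ux+u^2/b=r^2/b-bx^2$. □

## 3. CONVERGENCE ANALYSIS OF SHORT CYCLES

### 3.1 Closed Paths and Slow Convergence

A path along one pass of the cycle is *closed* if $g_P=g_0$. The next lemma shows that any closed path bounds the efficiency, much as a test flow bounds the capacity of a nonreversible Markov chain [Gaudillière and Landim 2014].

LEMMA 3.1. *Let $\mathcal C$ be $\Lambda$-balanced, and let $A_0\succeq0$ have trace at most $1$. Suppose a closed path for $A_0$ has action $\mathcal E$, and the orthogonal projection $\bar g$ of $g_0$ onto $\ker A_0$ is nonzero. Then*

$$\operatorname{eff}(\mathcal C)\le\frac9{|\bar g|}\sqrt{\frac{\Lambda\mathcal E}{P}}.$$

PROOF. We may assume that the perturbations span $\mathbb R^N$. We may also assume that $\operatorname{tr}A_0=1$, since scaling $A_0$ up and the controls down does not increase the action. If $A_0=0$, we instead use zero controls and a rank-one projection that annihilates $g_0$.

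Let $V$ be the span of $\bar g$ and $\sum_ts_t\Delta_t$, and let $\Pi$ be the orthogonal projection onto it. Then $V\subset\ker A_0$, $\dim V\le2$, and $\Pi g_0=\bar g$. For $\nu>0$, the matrix $A_1=A_0+\nu(I-\Pi)$ has kernel exactly $V$. The same initial vector and controls define a closed path for $A_1$, which we again denote by $g_t$. Its action $\mathcal E_\nu$ tends to $\mathcal E$ as $\nu\to0$.

Let $Q(A,a)$ be the linear map that sends $g$ to $\sum_t\hat s_t\Delta_t$, where $\hat s_t$ are the controls of the SPSA path started at $g$. Thus $I-M=Q(A,a)A$.

*The slow part of the cycle map.* Fix $0<a\le1$ and write $Q=Q(A_1,a)$. By (4), $f$ decreases strictly at each step of an SPSA path with a nonzero control. There is such a step whenever $g\ne0$, because the perturbations span. Hence $f(-Qg)<0$, which implies $\langle g,Qg\rangle>0$.

It follows that $Q$ is invertible and that $Z=\Pi Q^{-1}|_V$ has positive definite symmetric part. If $\dim V=2$, write the complex Schur form of $Z$ with diagonal entries $z_1,z_2$ and off-diagonal entry $z_{12}$. Positivity gives $|z_{12}|^2\le4\operatorname{Re}z_1\operatorname{Re}z_2$. In either dimension, therefore,

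$$\|Z\|\le3\rho(Z). \tag{5}$$

*Comparison with the given path.* Put $v=Z^{-1}\bar g$, and let $\hat g_t$ be the SPSA path for $A_1$ started at $Q^{-1}v$. Then $\Pi\hat g_0=\bar g$ and $\sum_t\hat s_t\Delta_t=v\in V$.

Choose $w_0$ with $A_1w_0=\hat g_0-g_0$, and set $w_{t+1}=w_t-(\hat s_t-s_t)\Delta_t$. Then $A_1w_t=\hat g_t-g_t$ and $w_P-w_0\in V$. Apply Lemma 2.1 with $b=a_t$ and $r=a_t\langle\Delta_t,g_t\rangle-s_t$, and sum over $t$. The quadratic terms in $w$ cancel, leaving

$$\sum_ta_t\langle\Delta_t,\hat g_t-g_t\rangle^2\le\sum_t\big(\sqrt{a_t}\,\langle\Delta_t,g_t\rangle-s_t/\sqrt{a_t}\big)^2.$$

We have $a_t\le a$, $aa_t\le2/q_t$ and $a/a_t\le q_t$. The triangle and Cauchy–Schwarz inequalities give

$$\Big(\sum_t\hat s_t^2\Big)^{1/2}\le2\Big(\sum_taa_t\langle\Delta_t,g_t\rangle^2\Big)^{1/2}+\Big(\sum_t\frac a{a_t}s_t^2\Big)^{1/2}\le3\sqrt{\mathcal E_\nu}.$$

Since the cycle is $\Lambda$-balanced, $|v|\le3\sqrt{\Lambda P\mathcal E_\nu}$. By (5) and $Zv=\bar g$,

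$$1/\rho(Z)\le9\sqrt{\Lambda P\mathcal E_\nu}\,/|\bar g|. \tag{6}$$

*Passing to a positive definite Hessian.* For $0<\epsilon\le\nu$, the matrix $A=A_1+\epsilon\Pi$ has $\lambda(A)=\epsilon$. Take any sequence $\epsilon\to0$ and any gains allowed by (A2). Pass to a subsequence on which the gains converge to some $a_*\in[0,1]$.

If $a_*>0$, then

$$\epsilon(I-M)^{-1}=\epsilon A^{-1}Q(A,a)^{-1}\longrightarrow\Pi\,Q(A_1,a_*)^{-1}.$$

The limit has spectral radius $\rho(Z)$, with $Z$ taken at gain $a_*$. So $M$ has an eigenvalue within $(1+o(1))\epsilon/\rho(Z)$ of $1$, and $\limsup\gamma/\epsilon\le1/(P\rho(Z))$.

If $a_*=0$, then $Q(A,a)/a\to\sum_t\Delta_t\Delta_t^T\succ0$. The same argument gives an eigenvalue within $O(a\epsilon)$ of $1$, so $\gamma/\epsilon\to0$.

Combining the two cases with (6) and letting $\nu\to0$ proves the claim. □

### 3.2 The Hadamard and Lexicographic Cycles

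COROLLARY 3.2. *(i) The rows of an $N\times N$ Hadamard matrix, $N\ge4$, taken in any order, form a cycle of efficiency at most $80/N$.*

*(ii) For $N\ge3$, the lexicographic cycle of length $2^{N-1}$, whose first component is always $-1$, has efficiency at most $40N2^{-N/2}$.*

PROOF. Let $e_i$ be the coordinate vectors. Both cycles satisfy (P.1).

(i) Let $\chi_t$ be the first component of $\Delta_t$, and put $c_t=\cos(2\pi t/N)$. Take

$$A_0=e_1e_1^T,\qquad\bar g=\frac1N\sum_t\chi_tc_t\Delta_t,\qquad g_t=\bar g-c_te_1.$$

Then $\bar g\perp e_1$, $|\bar g|^2=1/2$ and $\langle\Delta_t,g_t\rangle=0$. This is a closed path with controls $\chi_t(c_{t+1}-c_t)$. Its action is $4N\sin^2(\pi/N)\le4\pi^2/N$, and Lemma 3.1 applies.

(ii) Take $A_0=(I-e_2e_2^T)/(N-1)$ and $\bar g=e_2$. The vector $e_2-e_1$ is orthogonal to the first half of the cycle, and $e_2+e_1$ is orthogonal to the second half. At each of the two junctions between the halves, the two adjacent perturbations sum to $-2e_1$.

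Use the control $N-1$ on both steps at the middle junction, and $-(N-1)$ on both steps at the other. This moves the path from $e_2-e_1$ to $e_2+e_1$ and back. Only two of the products $\langle\Delta_t,g_t\rangle$ are nonzero, and they have absolute value $N-1$. As $q_t=2$, the action is $9(N-1)^2$, and Lemma 3.1 applies. □

Part (i) rests on the example of Sun and Ye [2021]. In the basis of the rows of a normalized Hadamard matrix, $\operatorname{diag}(1,\epsilon,\ldots,\epsilon)$ is a multiple of their matrix.

### 3.3 Arbitrary Cycles

A gradient can be orthogonal to a whole window of fewer than $N$ perturbations, as in the classical lower bounds of Nemirovski and Yudin [1983]. We cut the cycle into $O(P/N)$ windows and give each its own gradient. The main work is to find one symmetric Hessian that moves the path from each of these gradients to the next. We do this at a single step between consecutive windows, selected with the help of the next lemma.

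For a nonempty set $W$ of steps, put $F_W=|W|^{-1}\sum_{t\in W}\Delta_t\Delta_t^T$.

LEMMA 3.3. *Suppose $F_W$ has at least $4d$ eigenvalues above $\eta>0$, and let $Y$ be a subspace of dimension at most $2d$. Then $W$ contains a set $S$ of $d$ steps with the following property. For every $k\ge1$ and every subspace $U$ of dimension at most $k$, fewer than $2k$ steps $t\in S$ satisfy $\operatorname{dist}(\Delta_t,Y+U)^2<\eta d/4$.*

PROOF. The mean squared distance of the perturbations in $W$ from any subspace of dimension at most $3d$ is at least $\eta d$. Choose $S$ to maximize the volume spanned by the projections of its perturbations onto $Y^\perp$. This volume is positive. By maximality, each member has squared distance at least $\eta d$ from the span of $Y$ and the other members. Hence there are vectors $\phi_s\perp Y$ with

$$\langle\phi_s,\Delta_t\rangle=\mathbf 1\{s=t\},\qquad|\phi_s|^2\le1/(\eta d)\qquad(s,t\in S).$$

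Suppose that $2k$ members can be written as an element of $Y+U$ plus a remainder $r_t$ with $|r_t|^2<\eta d/4$. The $2k\times2k$ matrix $(\langle\phi_s,r_t\rangle)$ then differs from the identity by a matrix of rank at most $k$. Its nuclear norm is therefore at least $k$. But that norm is at most $(\sum_s|\phi_s|^2)^{1/2}(\sum_t|r_t|^2)^{1/2}<k$, a contradiction. □

THEOREM 3.4. *Under (A1)–(A2), every $\Lambda$-balanced cycle of length $P$ satisfies*

$$\operatorname{eff}(\mathcal C)\le C\sqrt\Lambda\,\min\big\{1,\ (P/N^2)^{1/4}\big\}.$$

PROOF. Some unit vector $g$ has $\sum_t\langle\Delta_t,g\rangle^2\le P$. The constant path at $g$, with $A_0=0$, gives $\operatorname{eff}(\mathcal C)\le9\sqrt\Lambda$.

Put $\eta=\sqrt P/N$. We may now assume that $\eta$ is below a small absolute constant. We may also assume $P\ge N$, so that $N\ge\eta^{-2}$ is large. By Lemma 3.1, it suffices to find a closed path with $\operatorname{tr}A_0\le1$, $|\bar g|\ge1/2$ and $\mathcal E\le C\eta P$.

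*Blocks.* Let $d=\lfloor N/26\rfloor\ge N/27$. Call an eigenvalue *large* if it exceeds $\eta$. Going through the cycle, close the current block $W$ as soon as $F_W$ has $4d$ large eigenvalues. By interlacing, adding one step raises their number by at most one.

We obtain blocks $W_1,\ldots,W_k$, each with exactly $4d$ large eigenvalues, and possibly a remainder with fewer. Each complete block has at least $4d$ steps, so

$$k\le P/(4d)\le7\eta^2N. \tag{7}$$

If $k\le1$, take a unit vector orthogonal to the at most $8d$ large eigenvectors of the block and the remainder. The constant path at this vector has action at most $\eta P$. So assume $k\ge2$, and read block indices modulo $k$.

We will choose steps $t_j\in W_j$. Window $j$ is the cyclic interval $(t_{j-1},t_j]$. It is covered by $W_{j-1}$ and $W_j$, together with the remainder when $j=1$. For these two or three sets, define:

- $\ell_j$, their total length;
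- $G_j$, the sum of their matrices $F_W$;
- $E_j$, the span of their large eigenvectors;
- $Y_j$, the span of $d$ leading eigenvectors of $G_j$.

None of these depends on the choice of the $t_j$. We have $\sum_j\ell_j\le2P$, $\dim E_j\le12d$ and $\operatorname{tr}G_j\le3N$. Consequently,

$$\sum_{t\in(t_{j-1},t_j]}\langle\Delta_t,x\rangle^2\le\ell_j\,x^TG_jx\le\begin{cases}3\eta\,\ell_j|x|^2&\text{if }x\perp E_j,\\ 81\,\ell_j|x|^2&\text{if }x\perp Y_j.\end{cases} \tag{8}$$

*Switching steps.* Apply Lemma 3.3 to $W_j$ and $Y_j+Y_{j+1}$ to obtain a set $S_j$. Choose $t_j$ uniformly from $S_j$, independently for each $j$, and put $u_j=\Delta_{t_j}$.

Condition on the other choices. With probability at least $1-2k/d$, the vector $u_j$ has squared distance at least $\eta d/4$ from $Y_j+Y_{j+1}+\operatorname{span}\{u_i:i\ne j\}$. In that event there is a vector $b_j$ with

$$b_j\perp Y_j+Y_{j+1},\qquad\langle b_j,u_i\rangle=\mathbf 1\{i=j\},\qquad|b_j|^2\le4/(\eta d).$$

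Call window $j$ *good* if this event occurs for both $j-1$ and $j$, and *bad* otherwise. A window is bad with probability at most $4k/d$. For a good window, put $p_j=\sqrt k\,(b_j-b_{j-1})$. Then $p_j\perp Y_j$, and (7) gives $|p_j|^2\le C\eta\le1$.

*Gradients.* Independently, draw $\xi$ uniformly from $\{\pm N^{-1/2}\}^N$. Let $X=\operatorname{span}\{u_1,\ldots,u_k\}$. Let $\bar g$ and $\xi_j$ be the projections of $\xi$ onto $X^\perp$ and $(X+E_j)^\perp$, respectively.

The latter space has dimension at least $N-12d-k\ge N/2$. Given the switching steps, $|\xi_j|^2$ thus has mean at least $1/2$ and variance at most $2/N$. By Chebyshev's inequality, $|\xi_j|\ge1/2$ for all $j$, except with probability at most $32k/N<1/2$.

Given the switching steps, we also have $\mathbb E\langle\Delta_t,\bar g\rangle^2\le1$. So the sum of $\langle\Delta_t,\bar g\rangle^2$ over all steps in bad windows has mean at most $8Pk/d$. We can therefore fix an outcome in which this sum is at most $16Pk/d\le C\eta^2P$ and $|\xi_j|\ge1/2$ for all $j$. In particular, $|\bar g|\ge1/2$.

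For a bad window put $v_j=0$. For a good window put

$$v_j=c_j\xi_j+p_j-\bar g,\qquad c_j=\frac{|\bar g|^2-\langle p_j,\bar g\rangle}{|\xi_j|^2}.$$

Since $\langle\xi_j,\bar g\rangle=|\xi_j|^2$, we have $v_j\perp\bar g$. Also $|c_j|\le8$ and $|v_j|\le10$.

*The Hessian and the path.* Define

$$A_0=\frac1{100k}\sum_jv_jv_j^T.$$

Its trace is at most $1$, and the projection of each $\bar g+v_j$ onto its kernel is $\bar g$. For good $i$, we have $\langle v_i,u_j\rangle=\sqrt k\,(\mathbf 1\{i=j\}-\mathbf 1\{i=j+1\})$. Since $v_i=0$ for bad $i$,

$$100\sqrt k\,A_0u_j=v_j-v_{j+1}\qquad\text{for every }j.$$

Thus setting $g_t=\bar g+v_j$ on window $j$ gives a closed path. Its controls are $100\sqrt k$ at the steps $t_j$ and zero elsewhere.

At those steps $q_{t_j}\le2$, so the controls contribute at most $Ck^2\le C\eta^2P$ to the action. The bad windows contribute at most $C\eta^2P$. On a good window $g_t=c_j\xi_j+p_j$, so by (8) it contributes at most $C\eta\ell_j$. Hence $\mathcal E\le C\eta P$, as required. □

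*Remark.* The proof uses only $|\Delta_t|^2=N$, and not that the entries are signs. It therefore also covers real-valued perturbations of this norm, including rescaled coordinate vectors in any balanced periodic order.

## 4. A CONSTRUCTION OF DETERMINISTIC PERTURBATIONS BASED ON SHUFFLED ROUNDS

Let $L$ be a large integer constant, and put $n=LN$ and $m=12n$. Let $K_N=2^{\lceil\log_2(N+1)\rceil}$, so that $N<K_N\le2N$. Take $N$ columns, other than the first, of a normalized Hadamard matrix of order $K_N$. Denote the resulting rows by $h_1,\ldots,h_{K_N}$. These form the one-simulation Hadamard cycle of Bhatnagar et al. [2003].

For $1\le K\le K_N$, build the cycle $\mathcal C_K$ as follows.

1. Draw $\xi_1,\ldots,\xi_m$ independently and uniformly from $\{\pm1\}^N$.
2. For $j=1,\ldots,K$, let *round* $j$ consist of the componentwise products $h_j\circ\xi_i$, $i=1,\ldots,m$, in an independent uniformly random order.
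3. Concatenate the $K$ rounds.

The cycle has length $P=Km$ and is then kept fixed. For $K=K_N$ it satisfies (P.1) and (P.2) exactly, because $\sum_jh_jh_j^T=K_NI$ and $\sum_jh_j=0$.

For a list of perturbations, let $T$ be the strictly lower triangular part of its Gram matrix.

LEMMA 4.1. *If $L$ is large enough, the following hold with probability at least $1-e^{-N}/2$.*

*(i) For every $u\in\mathbb R^N$, each round contains at least $m/6$ perturbations with $|\langle\Delta,u\rangle|\ge|u|/2$.*

*(ii) In each round, $\|\sum_t\Delta_t\Delta_t^T\|\le64m$ and $\|T\|\le64m$.*

PROOF. (i) Since $\langle h_j\circ\xi_i,u\rangle=\langle\xi_i,h_j\circ u\rangle$, it suffices to consider the $\xi_i$. We use the Vapnik–Chervonenkis inequality [Devroye et al. 1996, Theorem 12.5]. If a class of sets picks out at most $s$ subsets of any $m$ points, then with probability at least $1-8se^{-mx^2/32}$, all its empirical frequencies are within $x$ of the true probabilities.

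Our sets are unions of two half-spaces, so Sauer's lemma gives $s\le(em/(N+1))^{2(N+1)}$. Take $x=1/48$ and use (3). The failure probability is at most $e^{-N}/4$ for large $L$.

(ii) The unit sphere in dimension at most $m$ has a $1/4$-net of at most $9^m$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets [Vershynin 2018, Sections 4.2 and 4.4].

Let $\Xi$ be the matrix with rows $\xi_i$. For fixed unit vectors, Hoeffding's inequality gives $\mathbb P(u^T\Xi v>4\sqrt m)\le e^{-8m}$. So $\|\Xi\|\le8\sqrt m$, except with probability $e^{-3m}$. This proves the first bound for all rounds.

Each round, taken alone, is a list of independent uniform sign vectors. For fixed unit vectors $u,v$, write

$$u^TTv=\sum_tu_t\langle\Delta_t,w_t\rangle,\qquad w_t=\sum_{r<t}v_r\Delta_r.$$

Replace $w_t$ by zero whenever $|w_t|>8\sqrt m$. This changes nothing if $\|\Xi\|\le8\sqrt m$. By successive conditioning, the modified sum has moment generating function at most $e^{32mx^2}$ at $x$. So it exceeds $32m$ with probability at most $e^{-8m}$. A union bound over the nets and the at most $2N$ rounds completes the proof. □

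### 4.1 Convergence Analysis

A *run* is a list of $n$ consecutive perturbations from one round, read forward or backward. Each round has at most $2m$ runs. Given $\varepsilon>0$, we say that $A$ *evades* a run if there is a path for $A$ along it with

$$|g_0|=1,\qquad|g_t|\ge1\ \text{ for all }t,\qquad\mathcal E\le\varepsilon n.$$

We will show that no Hessian of suitably bounded trace evades runs in more than half of the rounds. To treat all Hessians and paths together, we use Gaussian smoothing and a change of measure, following Audibert and Catoni [2011] and Oliveira [2016]. We apply this to a count of large inner products, as in the small-ball method [Koltchinskii and Mendelson 2015]. The basic inequality, a consequence of Jensen's, is

$$\log\int e^\psi\,d\pi\ge\int\psi\,d\pi'-\operatorname{KL}(\pi'\,\|\,\pi) \tag{9}$$

for probability measures $\pi,\pi'$, where $\operatorname{KL}$ denotes relative entropy.

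Fix a run $\Delta_0,\ldots,\Delta_{n-1}$ and an $N\times N$ matrix $U$. Put $B=U^TU$ and $q'_t=1+\Delta_t^TB\Delta_t$. Given $z_0\in\mathbb R^N$ and $\mu\in\mathbb R^n$, define

$$z_{t+1}=z_t-\left(\frac{\langle\Delta_t,z_t\rangle}{q'_t}+\frac{\mu_t}{\sqrt{q'_t}}\right)B\Delta_t. \tag{10}$$

Call step $t$ a *hit* if $|\langle\Delta_t,z_t\rangle|\ge|z_t|/2$, and let $\Phi$ be the number of hits. Let $\pi$ be the law under which $z_0\sim\mathcal N(0,\sigma^2I/N)$ and $\mu\sim\mathcal N(0,\sigma^2I)$ are independent. Set

$$\mathcal Z(U)=\int e^{-\Phi}\,d\pi.$$

We use a random matrix $\Gamma$ in two versions. In the *general case*, it has independent $\mathcal N(0,N^{-2})$ entries. In the *diagonal case*, used only for diagonal $A$, it is diagonal with independent $\mathcal N(0,N^{-1})$ entries.

LEMMA 4.2. *There is an absolute constant $\sigma>0$ such that, for every sufficiently large $L$, some $\varepsilon=\varepsilon(L)\le L^{-2}$ has the following property. Suppose a round satisfies Lemma 4.1(ii), and one of its runs is evaded by a matrix $A\succeq0$ with $\operatorname{tr}A\le1$. Then, for that run,*

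$$\mathbb E_\Gamma\log\mathcal Z(A^{1/2}+\Gamma)\ge-n/96.$$

PROOF. Put $\beta=L\sqrt\varepsilon\le1$. In this proof, $C$ does not depend on $L$, $\sigma$ or $\varepsilon$. Let $g_t$, $s_t$ and $y_t$ belong to the evading path.

*Size of the path.* The run inherits the bounds $\|\sum_t\Delta_t\Delta_t^T\|\le Cn$ and $\|T\|\le Cn$, in either reading direction. Since $\sum_ts_t^2\le\varepsilon n$ and $\operatorname{tr}A\le1$,

$$|y_t|^2\le C\varepsilon n^2,\qquad\sum_t\langle\Delta_t,y_t\rangle^2\le C\varepsilon n^3,\qquad\sum_tq_t\le Cn. \tag{11}$$

The right side of (4) is at most the corresponding term of the action. Hence $f(y_t)\le\varepsilon n$, and

$$y_t^TAy_t\le2\varepsilon n+2|y_t|\le C\sqrt\varepsilon\,n. \tag{12}$$

*Changing the Hessian.* Take $U=A^{1/2}+\Gamma$, so that $B-A=A^{1/2}\Gamma+\Gamma^TA^{1/2}+\Gamma^T\Gamma$. For any fixed $y$,

$$\mathbb E|(B-A)y|^2\le C\left(\frac{|y|^2}{N^2}+\frac{y^TAy}N\right),$$

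$$\mathbb E\langle\Delta_t,(B-A)y\rangle^2\le C\left(\frac{q_t|y|^2+\langle\Delta_t,y\rangle^2}{N^2}+\frac{y^TAy}N\right). \tag{13}$$

Indeed, in the general case the three terms of $(B-A)y$ have mean squared norms

$$\frac{\operatorname{tr}A\,|y|^2}{N^2},\qquad\frac{y^TAy}N,\qquad\frac{(2N+1)|y|^2}{N^3}.$$

Their inner products with $\Delta_t$ have second moments at most

$$\frac{\Delta_t^TA\Delta_t\,|y|^2}{N^2},\qquad\frac{y^TAy}N,\qquad\frac{\langle\Delta_t,y\rangle^2+2|y|^2}{N^2}.$$

In the diagonal case, $B-A$ is diagonal with independent entries of mean $1/N$ and variance $4A_{ii}/N+2/N^2$. This also gives both bounds.

Now $g'_t=g_0+By_t$ is a path for $B$ with the same controls. By (11)–(13),

$$\mathbb E|g'_t-g_t|^2\le C\beta,\qquad\sum_t\mathbb E\langle\Delta_t,g'_t-g_t\rangle^2\le C\beta n. \tag{14}$$

In both cases $\mathbb E|\Gamma\Delta_t|^2=1$, so $\mathbb Eq'_t=q_t+1\le2q_t$. Moreover $q_t\le2q'_t(1+|\Gamma\Delta_t|^2)$, so $\mathbb E(1/q'_t)\le4/q_t$. The action $\mathcal E'$ of the new path therefore satisfies

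$$\mathbb E\mathcal E'\le8\varepsilon n+C\beta n\le C\beta n. \tag{15}$$

*Changing the measure.* For fixed $\Gamma$, recursion (10) reproduces $g'_t$ when $z_0=g_0$ and $\mu=\bar\mu$, where

$$\bar\mu_t=\sqrt{q'_t}\,s_t-\langle\Delta_t,g'_t\rangle/\sqrt{q'_t}.$$

Let $\pi'$ be $\pi$ translated by $(g_0,\bar\mu)$. Since $|\bar\mu|^2\le2\mathcal E'$,

$$\operatorname{KL}(\pi'\,\|\,\pi)\le(N+2\mathcal E')/(2\sigma^2). \tag{16}$$

By linearity, under $\pi'$ we have $z_t=g'_t+\zeta_t$, where $\zeta_t$ is the centered Gaussian solution of (10) with $(\zeta_0,\mu)$ distributed as $\pi$.

Write $\zeta_t=\zeta_0+Bw_t$ with $w_0=0$. Apply Lemma 2.1 to $B$, with $b=1/q'_t$ and $r=\langle\Delta_t,\zeta_0\rangle/q'_t+\mu_t/\sqrt{q'_t}$. As $\mathbb E(q'_tr^2)\le2\sigma^2$, summation gives $\mathbb E\sum_t\langle\Delta_t,Bw_t\rangle^2/q'_t\le2\sigma^2n$. Hence

$$\mathbb E\sum_t\langle\Delta_t,\zeta_t\rangle^2/q'_t\le6\sigma^2n. \tag{17}$$

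*Counting hits.* Let $0<\tau\le1/2$. At a hit, at least one of the following occurs:

(a) $|g'_t|<1/2$;

(b) $|g'_t|\ge1/2$ and $|z_t|\le\tau|g'_t|$;

(c) $q'_t\ge1/\tau$;

(d) $\langle\Delta_t,z_t\rangle^2/q'_t\ge\tau^3/16$.

We bound the expected number of steps of each kind under $\Gamma$ and $\pi'$. By Markov's inequality, it is at most $C\beta n$ for (a), using (14) and $|g_t|\ge1$. It is at most $C\tau n$ for (c), using (11). It is at most $C(\beta+\sigma^2)n/\tau^3$ for (d), using (15) and (17).

For (b), given $\Gamma$, the variable $\langle z_t,g'_t\rangle/|g'_t|^2$ is Gaussian with mean $1$. Whatever its variance, its density on $[-1/2,1/2]$ is at most $2/\sqrt{2\pi e}<1/2$. So (b) has probability at most $\tau$.

Inequalities (9), (15) and (16) now yield

$$\mathbb E_\Gamma\log\mathcal Z(U)\ge-Cn\left(\tau+\frac{\sigma^2+\beta}{\tau^3}+\frac{1/L+\beta}{\sigma^2}\right).$$

Choose $\tau$ small, then $\sigma$ small, then $L$ large, and finally $\varepsilon$ small. The right side is then at least $-n/96$. □

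THEOREM 4.3. *There are absolute constants $L$ and $c>0$ such that, for every $N$ and every $1\le K\le K_N$, the following holds with probability at least $1-e^{-N}$. The cycle $\mathcal C_K$ is $64$-balanced. Under (A1)–(A2), simultaneously for every $A$, every $\theta_0$ and every gain $a\le\min\{1,K/N\}/\operatorname{tr}A$,*

$$J(\theta_P)-J^*\le e^{-cPa\lambda(A)}\,(J(\theta_0)-J^*). \tag{18}$$

*For diagonal $A$, (18) holds for every gain $a\le1/\operatorname{tr}A$.*

PROOF. The recursion depends on $a$ and $A$ only through $aA$. We therefore rescale so that $a=1$ and $\operatorname{tr}A\le1$.

*An event that does not depend on $A$.* Condition on vectors $\xi_i$ that satisfy Lemma 4.1(i). Each run is an ordered sample without replacement from its round. For fixed $U$, $z_0$ and $\mu$, the vector $z_t$ depends only on the earlier perturbations of the run. So step $t$ is a hit with conditional probability at least $(m/6-n)/m=1/12$. Consequently,

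$$\mathbb Ee^{-\Phi}\le\big(1-(1-e^{-1})/12\big)^n\le e^{-n/24}.$$

Let $\mathcal Z_j(U)$ be the sum of $\mathcal Z(U)$ over the runs of round $j$. For large $L$, its mean is at most $2me^{-n/24}\le e^{-n/48}$. Let $\pi_0$ be the law of $\Gamma$, and put

$$\Psi=\int\prod_{j=1}^K\big(1+e^{n/48}\mathcal Z_j(U)\big)\,\pi_0(dU).$$

The rounds are shuffled independently, so $\mathbb E\Psi\le2^K$. By Markov's inequality and Lemma 4.1, with probability at least $1-e^{-N}$ the conclusions of that lemma hold and

$$\Psi\le4e^N2^K \tag{19}$$

in both the general and the diagonal case. Fix such a cycle. It is $64$-balanced by Lemma 4.1(ii).

*Few rounds contain an evaded run.* Let $A$ be as in the theorem, and suppose it evades a run in each of $k$ rounds. The relative entropy of the law of $A^{1/2}+\Gamma$ with respect to $\pi_0$ is $N^2\operatorname{tr}A/2$ in the general case and $N\operatorname{tr}A/2$ in the diagonal case. Under the respective hypotheses, both are at most $NK/2$.

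Every factor in $\Psi$ is at least $1$. So (9) and Lemma 4.2 give

$$\log\Psi\ge k\left(\frac n{48}-\frac n{96}\right)-\frac{NK}2.$$

By (19), $kn/96\le4NK$. For $L\ge768$ this implies $k\le K/2$.

*The other rounds make progress.* Consider a round with no evaded run, and let $g_t=\nabla J(\theta_t)$ along it. Let $D$ and $D'$ be the values of $J-J^*$ at its start and end. We may assume $D'>0$.

Since $1/q_t\le a_t\le2/q_t$, (2) shows that this SPSA path has action at most $6(D-D')$. Read backward, it is a path with controls $-s_t$. The backward action is no larger, because

$$\langle\Delta_t,g_{t+1}\rangle=(1-a_t\Delta_t^TA\Delta_t)\langle\Delta_t,g_t\rangle.$$

Let $r$ be the minimum of $|g_t|$ over the round, including both endpoints. Then $r^2\ge2\lambda(A)D'$. Starting where the minimum is attained, follow the path for $n$ steps, forward or backward as room permits, and divide it by $r$. The run is not evaded, so

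$$6(D-D')>\varepsilon nr^2\ge2\varepsilon n\lambda(A)D'.$$

Since $\lambda(A)\le1/N$, we have $\varepsilon n\lambda(A)\le1$. It follows that $D'\le De^{-\varepsilon n\lambda(A)/6}$.

There are at least $K/2$ such rounds, and the remaining rounds do not increase the cost. As $P=12Kn$, we obtain (18) with $c=\varepsilon/144$. □

COROLLARY 4.4. *Under (A1)–(A2), there is an absolute constant $\alpha_0>0$ with the following property. For every $0<\alpha\le\alpha_0$, the shortest cycle that satisfies (P.1) and has efficiency at least $\alpha$ has length between $c\alpha^4N^2$ and $CN^2$. The same holds if (P.2) is also required.*

PROOF. The lower bound is Theorem 3.4. For the upper bound, take $K=K_N$ and $a=1/\operatorname{tr}A$ in Theorem 4.3. The cycle satisfies (P.1) and (P.2), and its length is at most $24LN^2$. By (18), $\gamma(A,a)\ge c\lambda(A)/(2\operatorname{tr}A)$ for every $A$. □

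### 4.2 Discussion on the Efficiency of the Cycles

Table I collects the bounds. The construction improves as rounds are added, until their number is of order $N$. By Theorem 3.4, longer balanced cycles can then gain only a constant factor.

Table I. Efficiency under (A1)–(A2)

| Cycle | Length | Efficiency |
|---|---|---|
| Square Hadamard, any order | $N$ | at most $80/N$ |
| Lexicographic | $2^{N-1}$ | at most $40N2^{-N/2}$ |
| Any cycle satisfying (P.1) | $P$ | at most $C\min\{1,(P/N^2)^{1/4}\}$ |
| $\mathcal C_K$, with high probability | $12LKN$ | at least $c\min\{1,K/N\}$ |

The lexicographic cycle shows that length alone is not enough. It has the same even moments as the Bernoulli distribution, yet its efficiency is exponentially small.

The threshold $N^2$ reflects the number of free entries in the Hessian. For diagonal Hessians, Theorem 4.3 gives the randomized rate with a single round of length $O(N)$, and the cap is inactive. That round need not satisfy (P.1) exactly. In contrast, at gain $1/\operatorname{tr}A$ the square Hadamard cycle is already slow on the diagonal example described after Corollary 3.2.

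## 5. CONCLUSIONS

We asked how long a deterministic cycle must be to match the speed of random perturbations. For strictly convex quadratic costs with exact measurements and capped gains of at most $1/\operatorname{tr}A$, the answer among cycles satisfying (P.1) is $\Theta(N^2)$. Orthogonality can be achieved with $O(N)$ perturbations, so matching the randomized rate on every Hessian costs a further factor of order $N$.

Several questions remain. Below the threshold, the bounds for balanced cycles are of orders $P/N^2$ and $(P/N^2)^{1/4}$, and we have not determined the correct exponent. The construction is probabilistic and its proved constants are very large, so an explicit cycle of moderate length would be useful.

The lower bounds use nearly singular Hessians and do not predict performance on any particular simulation model. We report no numerical experiments. Larger gains, one-simulation algorithms, nonquadratic costs and Markovian measurement noise all need separate analysis.
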